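# Minimax Completion of the Illiquid Volatility Block under Rough Exogenous Factor Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

When the integrated factor volatility matrix has low rank, its illiquid block can be completed from the blocks that involve liquid assets. Intraday movement of the loadings destroys this identity. We determine how accurately the block can then be estimated. In our continuous, driftless model, a fixed number of liquid assets span the factors, carry no idiosyncratic risk and have deterministic Lipschitz loadings. The illiquid loadings are deterministic, with known smoothness $s\le1/4$. Prices are observed with independent Gaussian noise at non-synchronized, roughly evenly spread times, about $n$ times for a liquid asset and $m\le n$ times for an illiquid one. The entrywise minimax rate is
$$m^{-2s/(4s+1)}\vee(mn^2)^{-2s/(4s+5)}$$
if the idiosyncratic volatility is bounded and deterministic, and
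$$m^{-3s/(4s+2)}\vee(mn)^{-3s/(4s+5)}$$
if it is only bounded and predictable. For $s<1/4$ and $m\asymp n^a$ with $a<1$, refresh time synchronization therefore loses a power of $m$, and volatility feedback changes the optimal exponent. The estimators need no sparsity condition.

**JEL classification:** C13, C14, C58.

**Key words and phrases:** Factor model, high-frequency data, matrix completion, minimax rate, non-synchronization, time-varying loadings.

## 1 Introduction

Co-volatilities of illiquid assets are hard to measure, because their prices are few, noisy and non-synchronized. Fan and Kim (2019) proposed to recover their factor component from liquid assets. Building on Cai et al. (2016), they use the identity
$$\boldsymbol\Theta_{22}=\boldsymbol\Theta_{21}\boldsymbol\Theta_{11}^{+}\boldsymbol\Theta_{12},\tag{1.1}$$
where $\boldsymbol\Theta$ is the integrated factor volatility matrix and the indices 1 and 2 denote liquid and illiquid assets. Suppose these assets trade about $n$ and $m\le n$ times, respectively. Refresh time synchronization (Barndorff-Nielsen et al., 2011) leaves about $m$ observations of a liquid–illiquid pair. The resulting sampling error is of order $m^{-1/4}$, up to a logarithm, whatever the value of $n$.

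Identity (1.1) requires the *integrated* matrix to have the same rank as its liquid block. This fails in general when betas move within the day, as they do in the data of Andersen et al. (2021). The identity still holds at each instant, so $\boldsymbol\Theta_{22}$ becomes the integral of a nonlinear function of the spot volatility matrix. Moreover, a loading is a volatility times a correlation, and volatility may be rough, with smoothness near $0.1$ (Gatheral et al., 2018).

How well can the illiquid block be completed when the loadings move, and does it then matter how often the liquid assets trade? We answer this for deterministic illiquid loadings of smoothness $s\le 1/4$, when finitely many liquid assets with deterministic Lipschitz loadings carry the factors without idiosyncratic risk. Under the sampling conditions of Section 2 and Gaussian noise, we prove upper and lower bounds that match up to constants for all $n\ge m$. For $s<1/4$ they have three consequences.

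1. The optimal estimators measure loading variation on time scales shorter than the pre-averaging window $m^{-1/2}$. On these scales illiquid returns are dominated by noise.
2. Liquid trades that occur between illiquid trades improve the rate. If $m\asymp n^a$ with $a<1$, no estimator based on the pairwise refreshed data attains it.
3. In the same regime, the rate is polynomially slower if idiosyncratic volatility may react to past factor returns. When $m\asymp n$, this feedback does not affect the rate.

Integrated functionals of semimartingale volatility were studied by Jacod and Rosenbaum (2013), and by Aït-Sahalia et al. (2020) for regressions. Chen (2018) attains the fourth-root rate from noisy synchronous data. Chen (2019) treats asynchronous data, with limit theorems for Hölder exponents above $1/2$. These papers allow stochastic coefficients but do not give minimax rates for rough loadings. Reiß et al. (2015) obtain the separation rate for testing a constant beta from noise-free synchronous data. Kong et al. (2025) pool liquid and illiquid assets by nuclear norm minimization, with a fixed loading space. To our knowledge, neither the joint dependence on $(m,n)$ nor the effect of feedback found here has been established before.

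Several of our tools are known. We use pre-averaging (Jacod et al., 2009) and avoid noise bias by a telescoping argument like that of Christensen et al. (2010). Bilinear estimation of quadratic functionals and the threshold $s=1/4$ go back to Bickel and Ritov (1988). Our first exponent is the random-design exponent of Robins et al. (2009) at sample size $\sqrt m$, and the denominator $4s+5$ is familiar from indirect observations (Butucea, 2007). Dicker (2014) and Kong and Valiant (2018) estimate explained variance in regressions whose coefficients cannot be estimated. Our lower bounds combine random-sign priors (Ingster and Suslina, 2003) with the transform of Bargmann (1961). They also use a predictable volatility that imitates a rapidly moving loading.

Section 2 gives the model, and Section 3 introduces pre-averaged returns at several resolutions. Section 4 presents the estimators and the main results, which are proved in Section 5. The paper contains no numerical study.

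## 2 Model set-up

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Fix an integer $r\ge1$, a smoothness $s\in(0,1/4]$ and a constant $C_0\ge2$. Positive constants $C,c$, and the threshold implicit in "large $m$", depend only on $r,s,C_0$ and, in lower bounds, on the noise level $\eta$.

There are $p$ assets. The liquid ones form $\mathcal H=\{1,\dots,r\}$ and the illiquid ones form $\mathcal L=\{r+1,\dots,p\}$. On $[0,1]$ the log-prices follow
$$d\mathbf X_{\mathcal H}(t)=\boldsymbol\vartheta_{\mathcal H}^\top(t)\,d\mathbf W_t^*,\qquad dX_i(t)=\boldsymbol\vartheta_i^\top(t)\,d\mathbf W^*_t+\boldsymbol\sigma_i^\top(t)\,d\mathbf W_t,\quad i\in\mathcal L,\tag{2.1}$$
where $(\mathbf W^*,\mathbf W)$ is a standard $(\mathcal F_t)$-Brownian motion in $\mathbb R^r\times\mathbb R^p$. Let $\boldsymbol\gamma(t)=(\gamma_{ij}(t))$ be the spot volatility matrix, with blocks $\boldsymbol\gamma_{11},\boldsymbol\gamma_{12},\boldsymbol\gamma_{21},\boldsymbol\gamma_{22}$. For $i,j\in\mathcal L$, put
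$$\Theta_{ij}=\int_0^1\boldsymbol\vartheta_i^\top\boldsymbol\vartheta_j\,dt,\qquad \Sigma_{ij}=\int_0^1\boldsymbol\sigma_i^\top\boldsymbol\sigma_j\,dt,\qquad\Gamma_{ij}=\Theta_{ij}+\Sigma_{ij}.$$
Our target is
$$\boldsymbol\Theta_{22}=(\Theta_{ij})_{i,j\in\mathcal L}=\int_0^1\boldsymbol\gamma_{21}\boldsymbol\gamma_{11}^{-1}\boldsymbol\gamma_{12}\,dt,$$
the part of illiquid risk that can be hedged by trading the liquid assets. If $\boldsymbol\vartheta_{\mathcal H}=\mathbf I$ and $\bar{\boldsymbol\vartheta}_i=\int\boldsymbol\vartheta_i\,dt$, the right side of (1.1) misses $\Theta_{ij}$ by $\int(\boldsymbol\vartheta_i-\bar{\boldsymbol\vartheta}_i)^\top(\boldsymbol\vartheta_j-\bar{\boldsymbol\vartheta}_j)\,dt$.

We observe $Y_i(t_{i,l})=X_i(t_{i,l})+\epsilon_i(t_{i,l})$ at deterministic times $0=t_{i,0}<\dots<t_{i,n_i}=1$. Let $\lambda_i=n$ for $i\in\mathcal H$ and $\lambda_i=m$ for $i\in\mathcal L$, where $m\le n$.

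**Assumption 1.**

(a) Consecutive observation times of asset $i$ are at most $C_0/\lambda_i$ apart.

(b) Every interval of length $1/\lambda_i$ contains at most $C_0$ observation times of asset $i$.

(c) The noises are centered, mutually independent and independent of $\mathcal F_1$, and $\|\epsilon_i(t_{i,l})\|_q\le C_0\sqrt q$ for all $q\ge2$.

**Assumption 2.**

(a) $\boldsymbol\vartheta_{\mathcal H}$ is deterministic and $C_0$-Lipschitz, and the eigenvalues of $\boldsymbol\gamma_{11}(t)$ lie in $[1/C_0,C_0]$.

(b) For $i\in\mathcal L$, $\boldsymbol\vartheta_i$ is deterministic, $|\boldsymbol\vartheta_i|\le C_0$, and
$$\int_0^{1-h}|\boldsymbol\vartheta_i(t+h)-\boldsymbol\vartheta_i(t)|^2dt\le C_0h^{2s},\qquad0<h<1.$$

(c) Each $\boldsymbol\sigma_i$ is predictable and $|\boldsymbol\sigma_i|\le C_0$.

Let $\mathcal M_{\rm ad}$ (adapted) be the class of models satisfying Assumption 2. Let $\mathcal M_{\rm ex}$ (exogenous) be the subclass in which every $\boldsymbol\sigma_i$ is deterministic.

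**Remark 1.** Coefficients that are random but $\mathcal F_0$-measurable are covered by conditioning. Idiosyncratic correlations are unrestricted in both classes. The class $\mathcal M_{\rm ad}$ permits leverage and ARCH effects in idiosyncratic volatility. Neither class permits the *loadings* to react to past returns.

## 3 Pre-averaging at several resolutions

### 3.1 Hats and plateaus

**Definition 1.** The pre-averaged return of asset $i$ with weight $f$ is
$$Y_i(f)=\sum_{l=1}^{n_i}f(t_{i,l})\{Y_i(t_{i,l})-Y_i(t_{i,l-1})\}.$$
We write $\mathbf Y(f)=(Y_1(f),\dots,Y_r(f))^\top$ for the liquid returns.

Each asset is evaluated at its own trading times, so no synchronization is needed. At resolution $R$ we use the hats and plateaus
$$f_l^R(t)=(1-|Rt-l|)_+,\qquad g_l^R(t)=1\wedge(7-|Rt-l|)_+.$$
Let $[x]_2$ be the largest power of two not exceeding $x$, and set $M=[m^{1/4}]_2$ and $N=[m^{1/2}]_2$. The tuning parameter $K$ is a power of two with $N\le K\le m/C_0$. Set $J=K\wedge[n^{1/2}]_2$, so that $M\le N\le J\le K$. The short, medium and long windows attached to an index $k$ are
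$$f_k=f_k^K,\qquad h_k=g^J_{\lfloor kJ/K\rfloor},\qquad g_k=g^N_{\lfloor kN/K\rfloor}.$$

### 3.2 Liquid spot volatility estimation

**Definition 2.** For $1\le B\le M-2$, let $\widehat{\mathbf C}_B$ be the symmetric part of
$$M\sum_{l:\lfloor lM/N\rfloor=B}\mathbf Y(g^N_l)\mathbf Y(f_l^N)^\top.$$
Set $\widehat{\boldsymbol\Omega}_B=\widehat{\mathbf C}_B^{-1}$ if the smallest eigenvalue of $\widehat{\mathbf C}_B$ is at least $1/(2C_0)$, and $\widehat{\boldsymbol\Omega}_B=\mathbf 0$ otherwise.

## 4 Estimation of the illiquid block

### 4.1 Factor volatility matrix estimation

Fix $i,j\in\mathcal L$, possibly equal, and define
$$\mathbf V_k^{\rm ex}=\tfrac K2\,Y_i(g_k)Y_j(g_k)\,\mathbf Y(f_k)\mathbf Y(f_{k+3})^\top,\qquad G_k^{\rm ex}=0,$$
$$\mathbf V_k^{\rm ad}=K\,Y_i(f_k)Y_j(g_k)\,\mathbf Y(h_k)\mathbf Y(f_{k+3})^\top,\qquad G_k^{\rm ad}=Y_i(f_k)Y_j(g_k).$$
Let $\mathcal K_B=\{k:\lfloor kM/K\rfloor=B\}$. For $\star\in\{{\rm ex},{\rm ad}\}$, the estimator is
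$$\widehat\Theta^\star_{ij}=\frac{T^\star_{ij}+T^\star_{ji}}2,\qquad T_{ij}^\star=\sum_{B=1}^{M-5}\sum_{k\in\mathcal K_B}\big\{\operatorname{tr}(\widehat{\boldsymbol\Omega}_{B+3}\mathbf V_k^\star)-rG_k^\star\big\}.\tag{4.1}$$

**Remark 2.** In $\mathbf V^{\rm ex}_k$, only the liquid assets are read at the fine resolution. The product of two adjacent short liquid returns selects the loadings at that instant from the long illiquid returns. Under feedback, however, later idiosyncratic variance may depend on this product, which creates a bias. In $\mathbf V_k^{\rm ad}$, the two illiquid windows overlap only *before* the short liquid window begins. This removes the bias, at the cost of reading one illiquid asset at the fine resolution.

The stochastic errors will be of the orders
$$\Delta_{\rm ex}(K)=\frac{K^{5/2}}{NJ^2},\qquad\Delta_{\rm ad}(K)=\frac{K^{5/2}}{(NJ)^{3/2}}.$$
They balance the bias $K^{-2s}$ at
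$$K_{\rm ex}=m^{\frac1{4s+1}}\wedge(mn^2)^{\frac1{4s+5}},\qquad K_{\rm ad}=m^{\frac3{8s+4}}\wedge(mn)^{\frac3{8s+10}}.$$
The resulting rates $\rho_\star=K_\star^{-2s}$ are
$$\rho_{\rm ex}=m^{-\frac{2s}{4s+1}}\vee(mn^2)^{-\frac{2s}{4s+5}},\qquad\rho_{\rm ad}=m^{-\frac{3s}{4s+2}}\vee(mn)^{-\frac{3s}{4s+5}}.$$

**Theorem 4.1.** *Suppose Assumptions 1(a) and 1(c) hold, and let $\star\in\{{\rm ex},{\rm ad}\}$. There is an absolute constant $c_0$ such that, for large $m$, all $n\ge m$, $q\ge2$ and $i,j\in\mathcal L$, and every model in $\mathcal M_\star$,*
$$\|\widehat\Theta^\star_{ij}-\Theta_{ij}\|_q\le Cq^{c_0}\big\{m^{-1/4}+K^{-2s}+K/m+\Delta_\star(K)\big\}.\tag{4.2}$$
*For $K=[K_\star]_2$, the right side is at most $Cq^{c_0}\rho_\star$, and*
$$E\|\widehat{\boldsymbol\Theta}^\star_{22}-\boldsymbol\Theta_{22}\|_{\max}\le C(\log p)^{c_0}\rho_\star.$$

### 4.2 Minimax lower bounds

**Theorem 4.2.** *Suppose Assumption 1(b) holds. Let the noises be independent centered Gaussian variables, independent of $\mathcal F_1$, with variances at least $\eta>0$. For $\star\in\{{\rm ex},{\rm ad}\}$, large $m$, all $n\ge m$ and all $i,j\in\mathcal L$,*
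$$\inf_{\widehat\Theta}\sup_{\mathcal M_\star}\Pr\big(|\widehat\Theta-\Theta_{ij}|\ge c\rho_\star\big)\ge\frac14.$$
*This remains true if $\boldsymbol\vartheta_{\mathcal H}=\mathbf I$ is known. For $i=j$, it remains true if, in addition, the idiosyncratic components are known to be uncorrelated.*

Thus $\rho_\star$ is the entrywise minimax rate for *each* sampling design in Assumption 1, under such Gaussian noise. We do not claim that the power of $\log p$ in Theorem 4.1 is optimal.

**Remark 3.** At $s=1/4$, both rates equal the usual noisy rate $m^{-1/4}$ (Gloter and Jacod, 2001). The lower bound there uses constant loadings, so further smoothness does not help. For $s<1/4$, $\rho_{\rm ex}$ improves with $n$ until $n=m^{2/(4s+1)}$, and $\rho_{\rm ad}$ improves until $n=m^{3/(4s+2)}$. At $n=m$, both equal $m^{-6s/(4s+5)}$.

### 4.3 Refresh times and the idiosyncratic block

The pairwise refresh scheme divides time into consecutive intervals, each ending as soon as both assets have traded in it. It keeps one trade of each asset per interval, chosen from the trading times alone.

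**Corollary 4.1.** *Assume the conditions of Theorem 4.2. Consider estimators of $\Theta_{ij}$ that use only the function $\boldsymbol\gamma_{11}$, the trades of $i$ and $j$, and the liquid trades kept when each liquid asset is refreshed against $i$ or $j$. Every such estimator satisfies*
$$\sup_{\mathcal M_{\rm ex}}\|\widehat\Theta-\Theta_{ij}\|_2\ge c\,m^{-6s/(4s+5)}.$$

If $s<1/4$ and $m\asymp n^a$ with $a<1$, then $\rho_{\rm ex}\ll\rho_{\rm ad}\ll m^{-6s/(4s+5)}$, with polynomial gaps. For $s=0.1$ and $a\le0.7$, the three rates are $m^{-1/7}$, $m^{-1/8}$ and $m^{-1/9}$.

**Corollary 4.2.** *Assume the conditions of both theorems, with $s<1/4$. The minimax root mean squared error for $\Sigma_{ij}$ over $\mathcal M_\star$ is of order $\rho_\star$, whereas $\Gamma_{ij}$ can be estimated with error $O(m^{-1/4})$.*

**Remark 4.** The difficulty therefore lies in splitting co-volatility into its two components. If $\boldsymbol\Sigma_{22}$ is known to be diagonal, as in condition (4.10) of Fan and Kim (2019), then $\Theta_{ij}=\Gamma_{ij}$ for $i\neq j$. The illiquid–illiquid estimates that completion discards then attain $m^{-1/4}$ off the diagonal, however rough the loadings are. The diagonal remains subject to Theorem 4.2.

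## 5 Proofs

### 5.1 Proof of Theorem 4.1

We drop the index $\star$ and write $\Delta=\Delta_\star(K)$. In this subsection, $x\lesssim y$ means $x\le Cq^{c_0}y$ for some absolute $c_0$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noises up to time $t$.

Martingale differences satisfy $\|\sum\xi_l\|_q^2\le(q-1)\sum\|\xi_l\|_q^2$ for $q\ge2$ (Rio, 2009). Suppose that $t_l$ increases, $E(\xi_l\mid\mathcal G_{t_l})=0$, and $\xi_l$ is $\mathcal G_{t_{l+15}}$-measurable. Splitting the indices modulo 15 gives
$$\Big\|\sum_l\xi_l\Big\|_q\lesssim\Big(\sum_l\|\xi_l\|_q^2\Big)^{1/2}.\tag{5.1}$$
We apply this entrywise to matrices and bound products by Hölder's inequality.

**Step 1: windows.** Let $f^{(i)}(t)=f(t_{i,l})$ on $(t_{i,l-1},t_{i,l}]$. Summation by parts gives
$$Y_i(f)=\int f^{(i)}dX_i+\sum_l\{f(t_{i,l})-f(t_{i,l+1})\}\epsilon_i(t_{i,l}).$$
All sampling gaps are at most $1/K$. With $\tau_k=(k+1)/K$, this has the following consequences.

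- The window $f_k$ uses only increments and noises in $(\tau_k-3/K,\tau_k)$. The window $f_{k+3}$ uses only those in $(\tau_k,\tau_k+3/K)$.
- On both intervals, $g_k^{(i)}=h_k^{(i)}=1$, and $g_k$ and $h_k$ put zero weight on the noises. The same relation holds between $g_l^N$ and $f_l^N$.
- The window $g_l^R$ uses only data in $((l-8)/R,(l+7)/R)$.

In particular, for large $m$, both $\widehat{\mathbf C}_B$ and all $\mathbf V_k,G_k$ with $k\in\mathcal K_B$ use only data in $((B-1)/M,(B+2)/M)$.

For a window of resolution $R$, the quadratic variation of the integral is at most $C/R$, and the squared noise weights sum to at most $CR/\lambda_i$. Hence $\|Y_i(f)\|_q\lesssim(1/R+R/\lambda_i)^{1/2}$. For $i\in\mathcal L$, this yields
$$\|Y_i(g_k)\|_q\lesssim\frac1{\sqrt N},\quad\|Y_i(f_k)\|_q\lesssim\frac{\sqrt K}N,\quad\|\mathbf Y(h_k)\|_q\lesssim\frac1{\sqrt J},\quad\|\mathbf Y(f_k)\|_q\lesssim\frac{\sqrt K}J.\tag{5.2}$$
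Every window also satisfies $\int|f^{(i)}-f|\,dt\le C/m$.

**Step 2: the liquid pilot.** Put $\mathbf E=\widehat{\mathbf C}_B-\boldsymbol\gamma_{11}(B/M)$ and $\boldsymbol\Omega=\boldsymbol\gamma_{11}(B/M)^{-1}$. By Step 1 there is no noise bias, so $|E\mathbf E|\le C/M$. The $N/M$ summands in Definition 2 each have norm $\lesssim1/N$ and are independent of the past before their windows. Thus (5.1) gives $\|\mathbf E\|_q\lesssim M^{-1/2}$.

When the eigenvalue condition in Definition 2 fails, $|\mathbf E|\ge1/(2C_0)$. Therefore, in all cases,
$$|\widehat{\boldsymbol\Omega}_B-\boldsymbol\Omega|\le C|\mathbf E|,\qquad|\widehat{\boldsymbol\Omega}_B-\boldsymbol\Omega+\boldsymbol\Omega\mathbf E\boldsymbol\Omega|\le C|\mathbf E|^2.$$
Writing $\bar{\boldsymbol\Omega}_B=E\widehat{\boldsymbol\Omega}_{B+3}$, we obtain
$$|\bar{\boldsymbol\Omega}_B-\boldsymbol\gamma_{11}(B/M)^{-1}|\le C/M,\qquad\|\widehat{\boldsymbol\Omega}_{B+3}-\bar{\boldsymbol\Omega}_B\|_q\lesssim M^{-1/2}.\tag{5.3}$$

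**Step 3: conditional means.** Define
$$\mathbf C_k=K\,E\{\mathbf Y(h_k)\mathbf Y(f_{k+3})^\top\}=\boldsymbol\gamma_{11}(k/K)+O(1/K+K/m),\qquad\mathbf D_k=\mathbf V_k-\mathbf C_kG_k.$$
Let $\mathbf a_{i,k}$ and $\mathbf a'_{i,k}$ have the entries $K\int\gamma_{\alpha i}f_k^{(\alpha)}dt$ and $K\int\gamma_{\alpha i}f_k^{(i)}dt$, respectively, for $\alpha\in\mathcal H$. Call $\{k:\lfloor kN/K\rfloor=b\}$ the $b$-th long block, and write $E_b=E(\cdot\mid\mathcal G_{(b-8)/N})$. We claim that, for $k$ in this block, $E_b\mathbf D_k$ equals the deterministic matrix
$$\boldsymbol\mu_k=\begin{cases}(\mathbf a_{i,k}\mathbf a_{j,k+3}^\top+\mathbf a_{j,k}\mathbf a_{i,k+3}^\top)/(2K),&\star={\rm ex},\\[2pt] \mathbf a'_{i,k}\mathbf a_{j,k+3}^\top/K,&\star={\rm ad}.\end{cases}\tag{5.4}$$

In the exogenous case, the four returns are independent of $\mathcal G_{(b-8)/N}$. Their joint fourth cumulant vanishes, since their efficient parts are jointly Gaussian and no noise variable enters all four. Their mean product is thus the sum over the three pairings. The pairing of the two liquid returns vanishes, and the other two give (5.4).

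In the adapted case, write
$$\mathbf D_k=Y_i(f_k)Y_j(g_k)\mathbf U_k,\qquad \mathbf U_k=K\mathbf Y(h_k)\mathbf Y(f_{k+3})^\top-\mathbf C_k.$$
Splitting $\mathbf Y(h_k)$ at $\tau_k$ shows that
$$E(\mathbf U_k\mid\mathcal G_{\tau_k})=\mathbf 0.\tag{5.5}$$
Let $Z_i(f)=\int f^{(i)}\boldsymbol\sigma_i^\top d\mathbf W$ and $Y_i^\circ=Y_i-Z_i$. The pairing formula applies to $Y_i^\circ(f_k)Y_j^\circ(g_k)\mathbf U_k$. One pairing is removed by the centering, one vanishes because $f_k$ and $f_{k+3}$ use disjoint intervals, and the third is $\boldsymbol\mu_k$.

The process $\mathbf W$ remains a Brownian motion when the whole path of $\mathbf W^*$ and all noises are added to the initial $\sigma$-field. The variables $\mathbf U_k$ and $Y^\circ$ are then known at time zero. Hence terms with exactly one factor $Z$ have zero $E_b$-mean, and
$$E_b\{Z_i(f_k)Z_j(g_k)\mathbf U_k\}=E_b\Big\{\mathbf U_k\int f_k^{(i)}\boldsymbol\sigma_i^\top\boldsymbol\sigma_j\,dt\Big\}.$$
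The last integral is $\mathcal G_{\tau_k}$-measurable, so this vanishes by (5.5). This proves (5.4). Step 1 and the Itô isometry also give
$$E_b\Big(G_k^{\rm ad}-\int f_k^{(i)}\gamma_{ij}\,dt\Big)=0,\qquad\text{so}\quad|E_bG_k|\le C/K.\tag{5.6}$$

**Step 4: fluctuations.** We show that, for sums over one long block and deterministic $|\theta_k|\le1$,
$$\Big\|\sum_k\mathbf D_k\Big\|_q+\Big\|\sum_k\theta_kG_k\Big\|_q\lesssim\frac\Delta{\sqrt N}.\tag{5.7}$$
The window $g_k$ is the same for all $K/N$ indices in the block. In the exogenous case, factor out $Y_i(g_k)Y_j(g_k)$. Then (5.1) and (5.2) give the bound
$$K\cdot\frac1N\cdot\sqrt{\frac KN}\cdot\frac K{J^2}=\frac{\Delta_{\rm ex}}{\sqrt N}.$$

In the adapted case, divide the block into $J/N$ groups on which $l=\lfloor kJ/K\rfloor$ is constant. Then $\sum_k\mathbf D_k=Y_j(g_b^N)\sum_l\mathbf A_l$, where, with sums over group $l$,
$$\mathbf A_l=\sum_kY_i(f_k)\mathbf U_k=K\,\mathbf Y(g_l^J)\sum_kY_i(f_k)\mathbf Y(f_{k+3})^\top-\sum_k\mathbf C_kY_i(f_k).$$
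Applying (5.1) to the last two sums gives
$$\|\mathbf A_l\|_q\lesssim\sqrt{\frac KJ}\,\frac{\sqrt K}N\Big(\frac{K^{3/2}}{J^{3/2}}+1\Big).$$
By (5.5), $\mathbf A_l$ has mean zero given $\mathcal G_{l/J}$, and it is $\mathcal G_{(l+7)/J}$-measurable. A second application of (5.1) gives $\|\sum_l\mathbf A_l\|_q\lesssim\Delta_{\rm ad}$. Likewise, $\|\sum_k\theta_kY_i(f_k)\|_q\lesssim K/N^{3/2}\le\Delta_{\rm ad}$ over the long block. Multiplying by $Y_j(g_b^N)$ proves (5.7).

Now sum over $N'$ long blocks. Let $\mathbf B_k$ be bounded deterministic matrices that are constant on each long block. By (5.1), (5.4), (5.6) and (5.7),
$$\Big\|\sum_k\mathbf B_k(\mathbf D_k-\boldsymbol\mu_k)\Big\|_q\lesssim\sqrt{\frac{N'}N}\,\Delta,\qquad\Big\|\sum_k\theta_kG_k\Big\|_q\lesssim\frac{N'}N+\sqrt{\frac{N'}N}\,\Delta.\tag{5.8}$$
Since $|\boldsymbol\mu_k|\le C/K$, it follows that $\|\sum_{k\in\mathcal K_B}\mathbf V_k\|_q\lesssim1/M+\Delta/\sqrt M$.

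**Step 5: conclusion.** With all sums taken as in (4.1),
$$\begin{aligned}T_{ij}-\sum\operatorname{tr}(\bar{\boldsymbol\Omega}_B\boldsymbol\mu_k)={}&\sum\operatorname{tr}\{(\widehat{\boldsymbol\Omega}_{B+3}-\bar{\boldsymbol\Omega}_B)\mathbf V_k\}+\sum\operatorname{tr}\{\bar{\boldsymbol\Omega}_B(\mathbf D_k-\boldsymbol\mu_k)\}\\&+\sum\{\operatorname{tr}(\bar{\boldsymbol\Omega}_B\mathbf C_k)-r\}G_k\\={}&(I)+(II)+(III).\end{aligned}$$
For $k\in\mathcal K_B$, $\mathbf V_k$ is $\mathcal G_{(B+2)/M}$-measurable, while $\widehat{\boldsymbol\Omega}_{B+3}$ is independent of that $\sigma$-field. Applying (5.1) over $B$, together with (5.3), gives $\|(I)\|_q\lesssim1/M+\Delta$. By (5.3) and (5.8),
$$\|(II)\|_q\lesssim\Delta,\qquad\|(III)\|_q\lesssim(1/M+K/m)(1+\Delta).$$

It remains to evaluate the deterministic term. Both $\mathbf a_{i,k}$ and $\mathbf a'_{i,k}$ equal
$$\boldsymbol\vartheta_{\mathcal H}^\top(k/K)\,K\!\int f_k\boldsymbol\vartheta_i\,dt+O(1/K+K/m),$$
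and $\boldsymbol\vartheta_{\mathcal H}\boldsymbol\gamma_{11}^{-1}\boldsymbol\vartheta_{\mathcal H}^\top=\mathbf I$. After symmetrization in $(i,j)$, the deterministic term is therefore within $C(1/M+K/m)$ of
$$\frac12\iint\pi(t,t')\{\boldsymbol\vartheta_i(t)^\top\boldsymbol\vartheta_j(t')+\boldsymbol\vartheta_j(t)^\top\boldsymbol\vartheta_i(t')\}\,dt\,dt',\qquad\pi(t,t')=K\sum_kf_k(t)f_{k+3}(t').$$
The expression in braces equals
$$(\boldsymbol\vartheta_i^\top\boldsymbol\vartheta_j)(t)+(\boldsymbol\vartheta_i^\top\boldsymbol\vartheta_j)(t')-\{\boldsymbol\vartheta_i(t')-\boldsymbol\vartheta_i(t)\}^\top\{\boldsymbol\vartheta_j(t')-\boldsymbol\vartheta_j(t)\}.$$
Both marginals of $\pi$ lie in $[0,1]$ and equal one outside a set of measure $C/M$. Also, $0\le\pi\le K\mathbf 1\{0<t'-t\le5/K\}$. By Assumption 2(b) and the Cauchy–Schwarz inequality, the double integral is $\Theta_{ij}+O(1/M+K^{-2s})$. This proves (4.2).

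For $s\le1/4$ we have $m^{1/2}\le K_\star\le m^{1/(4s+1)}$. Hence $K=[K_\star]_2$ is admissible for large $m$, and $m^{-1/4}+K/m\le CK^{-2s}$. Substitution gives
$$\Delta_\star(K)\asymp K^{-2s}\asymp\rho_\star.\tag{5.9}$$
The expected maximum over entries is at most $p^{2/q}$ times the largest $L^q$ norm. Taking $q=2\vee\log p$ completes the proof. ∎

### 5.2 Proof of Theorem 4.2

All complex Gaussian vectors below are centered and circular. Let $\boldsymbol\zeta$ be a standard one in $\mathbb C^d$, so that $E\boldsymbol\zeta\bar{\boldsymbol\zeta}^\top=\mathbf I$. We use two classical facts.

**Lemma 5.1.**

(a) *For a law $P$ on $\mathbb R^d$ with everywhere finite moment generating function, put*
$$S_P(\mathbf z)=\int\exp(\mathbf z^\top\boldsymbol\xi-\mathbf z^\top\mathbf z/2)\,P(d\boldsymbol\xi).$$
*If $\|S_P(\boldsymbol\zeta)\|_2<\infty$, then $P$ has a density $\ell_P$ with respect to the standard normal law $P_0$. For two such laws,*
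$$\int(\ell_P-\ell_{P'})^2dP_0=\|S_P(\boldsymbol\zeta)-S_{P'}(\boldsymbol\zeta)\|_2^2.$$

(b) *Let $\mathbf Z,\mathbf Z'$ be complex Gaussian vectors with $\operatorname{Cov}\mathbf Z\preceq\operatorname{Cov}\mathbf Z'$. For every entire $\Phi$ and $q\ge1$, $\|\Phi(\mathbf Z)\|_q\le\|\Phi(\mathbf Z')\|_q$.*

*Proof.* The map $\ell\mapsto S_{\ell P_0}$ is unitary from $L^2(P_0)$ onto the entire functions that are square integrable under the law of $\boldsymbol\zeta$ (Bargmann, 1961). Uniqueness of Fourier transforms then gives (a). For (b), write $\mathbf Z'=\mathbf Z+\mathbf Z''$ with independent summands. The value $\Phi(\mathbf Z)$ is the average of $\Phi(\mathbf Z+e^{\mathrm i\theta}\mathbf Z'')$ over $\theta\in[0,2\pi]$. Apply Jensen's inequality and circularity. ∎

**Step 1: reduction to blocks.** Take $\mathbf X(0)=\mathbf 0$, $\boldsymbol\vartheta_{\mathcal H}=\mathbf I$ and $F=W_1^*$, and let
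$$dX=\beta\,dF+\sigma\,dW_1.$$
If $i=j$, set $X_i=X$. Otherwise set $X_i=X+W_2$ and $X_j=X+W_3$, and reveal $W_2$ and $W_3$. Let the remaining illiquid prices be independent Brownian motions. In both cases $\Theta_{ij}=\int\beta^2dt$, and the relevant data are noisy observations of $X$ and $F$. Since noise can be added, we may take all noise variances equal to $\eta$.

Also reveal $X$ and $F$ at the points $b/N$. The data then split into $N$ blocks. Each block consists of the two exact increments and the noisy prices relative to the start of the block. Our constructions make the blocks independent.

Rescale one block to $[0,1]$ by Brownian scaling, and put $\nu=\sqrt n/N\ge1$. The noise variance becomes $N\eta$. An interval of length $\ell$ contains at most $C(N\ell+1)$ observation times of $X$ and at most $C(N\nu^2\ell+1)$ of $F$.

Let $P_0$ be the block law for $\beta=0$ and $\sigma=1$. Whiten the $X$-data and the $F$-data separately under $P_0$. A linear form $\mathbf z^\top\boldsymbol\xi$ in the whitened $X$-data equals $\int u\,dX+\sum_{l\ge1}\omega_l\epsilon_l$, where
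$$u=\omega_0+\sum_{l\ge1}\omega_l\mathbf 1_{[0,t_l]},\qquad\int u^2dt+N\eta\sum_{l\ge1}\omega_l^2=\mathbf z^\top\mathbf z.$$
Here the $\omega_l$ are linear in $\mathbf z$ with real coefficients. Define $v$ in the same way for $F$. The Gaussian noise cancels from the transform, leaving
$$S_P=E_P\exp\Big\{\int u\,dX+\int v\,dF-\frac12\int(u^2+v^2)\,dt\Big\}.\tag{5.10}$$

From now on, evaluate $u$ and $v$ at $\boldsymbol\zeta$. They become independent complex Gaussian processes. The maps $\mathbf z\mapsto u\in L^2$ and $\mathbf z\mapsto\sqrt{N\eta}\,(\omega_l)_{l\ge1}$ are contractions. Hence, for deterministic $f$ and $c_l$,
$$E\Big|\int fu\,dt\Big|^2\le\int|f|^2dt,\qquad E\Big|\sum_{l\ge1}c_l\omega_l\Big|^2\le\frac{\sum|c_l|^2}{N\eta},\tag{5.11}$$
and likewise for $v$. The second inequality bounds increments by the number of intervening observation times. Comparing $u(t)$ with its average over $[0,1]$, and $v(t)$ with its average over an interval of length $1/\nu$ containing $t$, gives
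$$E|u(t)-u(t')|^2\le C\Big(|t-t'|+\frac1N\Big),\qquad E|u(t)|^2\le C,\qquad E|v(t)|^2\le C\nu.\tag{5.12}$$

**Step 2: the case $s=1/4$.** Compare $\beta=1$ with $\beta=1+\varepsilon$, both with $\sigma=1$, and reveal the whole path of $F$. Given $F$, the whitened $X$-data have identity covariance. The squared distance between their two means has expectation $\varepsilon^2E\int|u|^2dt\le C\varepsilon^2$ per block. The total Kullback–Leibler divergence is thus at most $CN\varepsilon^2$. Taking $\varepsilon=cN^{-1/2}$ and applying Pinsker's inequality proves the claim.

**Step 3: the priors for $s<1/4$.** Let
$$K=[K_\star]_2,\qquad L=K/N,\qquad\delta=c_1K^{-s},\qquad\kappa=1\wedge\frac{\nu^2}{L^2},\qquad\Lambda=\log N,$$
where $c_1\le1$ is a small constant. For large $m$ we have $2\le L\le N$. Moreover, $\kappa\ge L^{-2}$, $\kappa\asymp J^2/K^2$, and $\delta\Lambda^A\to0$ for every fixed $A$.

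Divide the rescaled block into cells $I_k=((k-1)/L,k/L]$. Put
$$\phi_k(t)=\sqrt2\sin(2\pi Lt)\mathbf 1_{I_k}(t),\qquad\psi(x)=4(x^2\wedge\Lambda^4).$$
Sums and products below run over $1\le k<L$. Let $e_k$ be random signs and $Q_k'$ standard normal variables, all independent and $\mathcal F_0$-measurable. The variables
$$Q_k=\frac{\sqrt L}2\int\phi_k\,dF+\frac{\sqrt3}2Q_k'$$
are also independent and standard normal. Define three block laws by
$$\begin{aligned}
P_1:&\quad\beta=\delta\textstyle\sum e_k\phi_k,&&\sigma^2=1-\beta^2;\\
P_2:&\quad\beta=\delta\textstyle\sum e_k\phi_k,&&\sigma^2=1-\beta^2+\delta^2\textstyle\sum\psi(Q_k')\mathbf 1_{I_{k+1}};\\
P_3:&\quad\beta=0,&&\sigma^2=1+\delta^2\textstyle\sum\psi(Q_k)\mathbf 1_{I_{k+1}}.
\end{aligned}$$
Under $P_3$ there is no factor exposure, but the idiosyncratic variance reacts to the factor return in the preceding cell.

In all three constructions $\sigma$ is predictable, and $1/2\le\sigma^2\le2$ for large $m$. In the original time scale,
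$$|\beta(t)-\beta(t')|\le C\delta(1\wedge K|t-t'|)\le Cc_1|t-t'|^s,$$
also across block boundaries. Assumption 2 therefore holds for small $c_1$.

Write $S_0=1,S_1,S_2,S_3$ for the transforms. Steps 4–6 prove that
$$\|S_1-S_0\|_2\le C\Big(\frac{\delta^2\kappa}{\sqrt L}+\frac1N\Big),\qquad\|S_2-S_3\|_2\le C\Big(\frac{\delta^2\kappa^{3/4}}L+\frac1N\Big).\tag{5.13}$$

**Step 4: the transforms.** Set
$$x_k=\delta\int\phi_kuv\,dt,\qquad y_k=\sqrt L\int\phi_kv\,dt,\qquad w_k=\frac{\delta^2}2\int_{I_{k+1}}u^2dt.$$
For a standard normal $Q$, let $\Psi(w,y)=E\exp\{w\psi(Q)+Qy/2-y^2/8\}$. For fixed $v$, the covariance of $Q_k$ and $\int v\,dF$ is $y_k/2$. Gaussian integration in (5.10) gives
$$S_1=\prod\cosh x_k,\qquad S_2=S_1\prod\Psi(w_k,0),\qquad S_3=\prod\Psi(w_k,y_k).$$

The first inequality in (5.11) gives $\operatorname{Cov}\mathbf y\preceq\mathbf I$, where $\mathbf y=(y_k)$. The primitive of $\phi_k$ is supported in $I_k$ and bounded by $1/L$, and $I_k$ contains at most $CN\nu^2/L$ observation times of $F$. The second inequality thus gives $\operatorname{Cov}\mathbf y\preceq C\nu^2L^{-2}\mathbf I$. Therefore
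$$\operatorname{Cov}\mathbf y\preceq C\kappa\mathbf I.\tag{5.14}$$

We next show that
$$\|S_1\|_4+\|S_2\|_4+\|S_3\|_4\le C.\tag{5.15}$$
Jensen's inequality over the signs, followed by (5.11), gives $E(|S_1|^4\mid u)\le\exp(C\delta^2\int|u|^2)$. Also, $|\Psi(w,0)|\le e^{4\Lambda^4|w|}$ and
$$|\Psi(w,y)-1|\le(e^{4\Lambda^4|w|}-1)\,e^{(\operatorname{Im}y)^2/8}.$$
For a standard complex Gaussian $y$, $Ee^{(\operatorname{Im}y)^2/2}=\sqrt2$, so $\|\Psi(w,y)\|_4\le e^{8\Lambda^4|w|}$. Given $u$, Lemma 5.1(b) lets us replace the $y_k$ in $S_3$ by independent standard variables. All three conditional fourth moments are thus at most $\exp(C\delta^2\Lambda^4\int|u|^2)$. By Jensen's inequality in $t$ and (5.12), this has bounded expectation for large $m$, which proves (5.15).

**Step 5: linearization.** Let $\mathcal E$ be the event that
$$\sup|u|\le\Lambda,\qquad\max|y_k|\le\Lambda,\qquad\max|x_k|\le\delta\Lambda^2/\sqrt L.$$
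The step function $u$ has at most $CN$ pieces. Given $u$, each $x_k$ is Gaussian with variance at most $\delta^2\sup|u|^2/L$. Hence $\Pr(\mathcal E^c)\le CNe^{-c\Lambda^2}$. By (5.15), $\mathcal E^c$ contributes at most $C/N$ to the norms in (5.13).

On $\mathcal E$ we have $|w_k|\le\delta^2\Lambda^2/L$. Replacing $\psi(Q)$ by $4Q^2$ changes $\Psi(w_k,y)$, for $|y|\le\Lambda$, by at most
$$2E\big[e^{4|w_k|Q^2+\Lambda|Q|/2+\Lambda^2/8};\,|Q|>\Lambda^2\big]\le N^{-2}$$
for large $m$. Evaluating the untruncated Gaussian integral, we get
$$\Psi(w_k,y)=(1-8w_k)^{-1/2}\exp\Big(\frac{w_ky^2}{1-8w_k}\Big)+O(N^{-2}).$$
On $\mathcal E$, the moduli of the logarithms of all factors in $S_1,S_2,S_3$ therefore sum to $O(\delta^2\Lambda^4+1/N)$. Put $R_0=\sum(x_k^2-2w_ky_k^2)$. Since $\log\cosh x=x^2/2+O(|x|^4)$, on $\mathcal E$,
$$\begin{aligned}|S_1-S_0|&\le C\Big(|R_0|+\Big|\sum w_ky_k^2\Big|+\sum|x_k|^4\Big),\\|S_2-S_3|&\le C\Big(|R_0|+\sum|x_k|^4+\sum|w_ky_k|^2+\frac1N\Big).\end{aligned}\tag{5.16}$$

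**Step 6: the polynomial terms.** Put $u_k=u((k-1)/L)$ and $d_k=\int\phi_k(u-u_k)v\,dt$, so that $x_k=\delta(u_ky_k/\sqrt L+d_k)$. Let $2\le q\le8$. Conditioning on $u$ and using (5.11) and (5.12) gives $\|d_k\|_q\le C/L$. Minkowski's inequality and (5.12) give $\|d_k\|_q\le C\nu^{1/2}L^{-3/2}$. Combining these with (5.14) and $\kappa\ge L^{-2}$,
$$\|d_k\|_q\le\frac{C\kappa^{1/4}}L,\quad\|y_k\|_q\le C\sqrt\kappa,\quad\|x_k\|_q\le C\delta\sqrt{\frac\kappa L},\quad\|w_k\|_q\le\frac{C\delta^2}L.\tag{5.17}$$
Hence
$$\Big\|\sum|x_k|^4+\sum|w_ky_k|^2\Big\|_2\le\frac{C\delta^4\kappa}L.$$
Given $u$, Lemma 5.1(b) and (5.14) let us replace the $y_k$ by independent variables of variance $C\kappa$. Their squares are centered, so
$$\Big\|\sum w_ky_k^2\Big\|_2\le\frac{C\delta^2\kappa}{\sqrt L}.$$

Given $v$, $R_0$ is a polynomial in the vector $(u(0),\sqrt{N\eta}\,\omega_1,\sqrt{N\eta}\,\omega_2,\dots)$, whose covariance is at most $C\mathbf I$. By Lemma 5.1(b), we may bound $\|R_0\|_2$ with that covariance set equal to $C\mathbf I$. Then $u$ has independent circular increments, and (5.12) and (5.17) still hold. Now
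$$\frac{x_k^2-2w_ky_k^2}{\delta^2}=y_k^2\int_{I_{k+1}}(u_k^2-u^2)\,dt+\frac{2u_ky_kd_k}{\sqrt L}+d_k^2.$$
Given $v$ and the path of $u$ up to $(k-1)/L$, this is a polynomial without constant term in the later increments of $u$. Its conditional mean is therefore zero. It involves $u$ only up to $(k+1)/L$, so terms whose indices differ by at least two are orthogonal. Each has $L^2$ norm at most
$$C(\kappa L^{-3/2}+\kappa^{3/4}L^{-3/2}+\kappa^{1/2}L^{-2})\le C\kappa^{3/4}L^{-3/2}.$$
Thus $\|R_0\|_2\le C\delta^2\kappa^{3/4}/L\le C\delta^2\kappa/\sqrt L$. Substituting these bounds in (5.16) proves (5.13).

**Step 7: testing.** Let $(P,P')=(P_1,P_0)$ if $\star={\rm ex}$, and $(P,P')=(P_2,P_3)$ if $\star={\rm ad}$. Under the alternative, draw the blocks independently from $(P_0+P)/2$. Under the null, draw them independently from $(P_0+P')/2$. Both hypotheses are mixtures of models in $\mathcal M_\star$.

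Each null block has density at least $1/2$ with respect to $P_0$. By Lemma 5.1(a), the $\chi^2$-divergence in one block is at most $\|S_P-S_{P'}\|_2^2/2$. Note that
$$\frac{N\kappa^2}L\asymp\Delta_{\rm ex}(K)^{-2},\qquad\frac{N\kappa^{3/2}}{L^2}\asymp\Delta_{\rm ad}(K)^{-2}.$$
By (5.13) and (5.9), the total Kullback–Leibler divergence is at most
$$C\delta^4\Delta_\star(K)^{-2}+C/N\le Cc_1^4+C/N.$$
For small $c_1$ and large $m$, the total variation distance is thus at most $1/4$.

Under the null, $\Theta_{ij}=0$. Under the alternative, $\Theta_{ij}$ equals $\delta^2(1-1/L)$ times the fraction of blocks drawn from $P$. For large $m$, it is therefore at least $\delta^2/8$ with probability at least $3/4$. Consider the test that rejects when $\widehat\Theta\ge\delta^2/16$. Its two error probabilities sum to at least $3/4$. Hence the probabilities of $|\widehat\Theta-\Theta_{ij}|\ge\delta^2/16$ under the two hypotheses sum to at least $1/2$. Since $\delta^2\asymp\rho_\star$, the theorem follows. The constructions also satisfy the additional restrictions in its statement. ∎

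### 5.3 Proofs of the corollaries

**Proof of Corollary 4.1.** Every refresh interval of a liquid asset paired with $i$ contains a trade of $i$. An interval of length $1/m$ thus contains at most $C_0+2$ liquid trades kept for that pair. The retained data satisfy Assumption 1(b) with $n=m$ and constant $2C_0+4$. The value of this constant affects only $c$ and the threshold on $m$ in Theorem 4.2. Apply that theorem with $n=m$ and $\boldsymbol\gamma_{11}=\mathbf I$ known. ∎

**Proof of Corollary 4.2.** Take $K=N$ and let $\widehat\Gamma_{ij}=\sum_kG^{\rm ad}_k$, summed as in (4.1). By (5.1), (5.2) and (5.6),
$$\Big\|\widehat\Gamma_{ij}-\int\gamma_{ij}\sum_kf_k^{(i)}dt\Big\|_2\le CN^{-1/2}.$$
The weight $\sum_kf_k^{(i)}$ lies in $[0,1]$ and equals one outside a set of measure $C/M$. Hence $\|\widehat\Gamma_{ij}-\Gamma_{ij}\|_2\le Cm^{-1/4}$ uniformly over $\mathcal M_{\rm ad}$. Since $\Gamma_{ij}=\Theta_{ij}+\Sigma_{ij}$, the minimax errors for $\Theta_{ij}$ and $\Sigma_{ij}$ differ by at most $Cm^{-1/4}$. This is $o(\rho_\star)$ when $s<1/4$. ∎
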